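\documentclass[12pt]{amsart}
\usepackage[margin=1.1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\p}{\varphi}
\newcommand{\eps}{\varepsilon}
\newcommand{\Fall}{\mathcal{F}_T^{all}}
\newcommand{\cells}{\mathcal{C}}

\title[Compactness of the space of P-GENEOs]{A short proof of compactness for spaces of partially equivariant non-expansive operators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Ferrari, Frosini, Quercioli and Tombari proved that the P-GENEOs between compact spaces of measurements form a compact space. In this note, we give a short proof that starts from the definitions. We cover the input--output pairs by finitely many small cells and sort the operators according to the cells that their graphs meet. One triangle inequality shows that operators in the same class are uniformly close. Neither the Arzel\`a--Ascoli theorem nor Tychonoff's theorem is used, and the input spaces only need to be totally bounded.
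\end{abstract}

\maketitle

\section{Introduction}

Geometric Deep Learning builds the known symmetries of data into the operators that process them. Group Equivariant Non-Expansive Operators (GENEOs) are one formalisation of this idea \cite{BFGQ}. Often, however, the transformations that leave the meaning of the data intact do not form a group. A road sign pointing left can be tilted a little without harm, but after enough tilts it points right.

For such situations, Ferrari, Frosini, Quercioli and Tombari \cite{FFQT} introduced partial GENEOs, or P-GENEOs. These are pairs of non-expansive maps $F\colon\Phi\to\Psi$ and $F'\colon\Phi'\to\Psi'$ between spaces of measurements, linked by an equivariance condition for a chosen set of transformations. Their main theorem \cite[Theorem 4.11]{FFQT} says that the space of P-GENEOs is compact whenever $\Phi,\Phi',\Psi,\Psi'$ are.

The purpose of this note is to prove that theorem more simply. Our proof differs from the original in three respects:
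\begin{enumerate}
\item A two-line estimate on graphs (Lemma \ref{lem_cells}) takes over the role of the Arzel\`a--Ascoli theorem.
\item We work in the space of P-GENEOs itself. No larger space of operators has to be shown compact, no product topology is needed, and no subsequence is extracted.
\item The only general fact required is that a metric space is compact exactly when it is complete and totally bounded. We include its proof.
\end{enumerate}
To cover the whole result announced in \cite{FFQT}, we also prove the accompanying statement on convexity.

\section{Related work}

We know of two approaches to compactness in the literature on GENEOs. The first appears in \cite{BFGQ} and again in the recent book \cite[Section 5.4]{FFuQT}. From a sequence of operators one extracts a diagonal subsequence converging on a countable dense set. One then extends the limit to all measurements, proves that the convergence is uniform, and checks equivariance. The second approach is that of \cite{FFQT}. It quotes a version of the Arzel\`a--Ascoli theorem \cite{LZS}, deduces that the non-expansive maps between two compact metric spaces form a compact space, and shows that the P-GENEOs are closed in a product of two such spaces. This is brief on the page, but the quoted theorem carries the difficulty (see Remark \ref{rem_AA}).

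Other classical proofs of the Arzel\`a--Ascoli theorem could also be adapted to P-GENEOs. One may apply Tychonoff's theorem to an infinite product and then compare the pointwise and uniform topologies \cite[Chapter 7]{Kelley}. More simply, one may verify completeness and total boundedness, as in \cite[\S45]{Munkres} or, for Lipschitz maps, \cite[Section 4.1.3]{Semmes}. We keep this last outline, and our completeness step is the usual one. The difference lies in total boundedness. The usual argument chooses sample points in the domain, rounds the values of each map there, and compares two maps by going to a sample point and back. We need neither sample points nor rounded values, and we use non-expansiveness and the triangle inequality once each. This saving is smaller than the saving over the two approaches above.

The closest earlier work for our point of view is that of Beer \cite{Beer}, who obtains a compactness criterion for continuous functions from the Hausdorff distance between their graphs; see also Waterhouse \cite{Waterhouse}. Sorting sets by the cells they meet is the standard way to show total boundedness for the Hausdorff distance, and counting graphs on a grid is familiar from Kolmogorov and Tikhomirov \cite{KT}. None of these ideas is ours. What we do is combine them into a direct proof for P-GENEOs. When the distances of inputs and outputs are \emph{added}, the point of a non-expansive graph with the same input as a given point is always a nearest one. As a result, the Hausdorff distance and its comparison with the uniform distance can be left out.

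\section{Mathematical setting}

\subsection{Data sets and operations}

We use the terminology of \cite{FFQT}. For a set $X$, let $\R_b^X$ be the space of bounded functions $X\to\R$ with the uniform norm $\|\cdot\|_\infty$. We write $\p s$ for $\p\circ s$. The supremum of an empty family of non-negative numbers is taken to be $0$.

\begin{defn}
A \textbf{perception triple} $(\Phi,\Phi',S)$ with domain $X$ consists of two subsets $\Phi,\Phi'$ of $\R_b^X$ and a set $S$ of bijections $X\to X$ such that $\p s\in\Phi'$ whenever $\p\in\Phi$ and $s\in S$.
\end{defn}

\subsection{Total boundedness}

A metric space is \textbf{totally bounded} if, for every $\eps>0$, it is a finite union of sets of diameter at most $\eps$. We recall the following textbook fact together with its usual proof.

\begin{lem}\label{lem_criterion}
A metric space $P$ is compact if and only if it is complete and totally bounded.
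\end{lem}

\begin{proof}
If $P$ is compact, finitely many balls of any given radius cover it. Moreover, every Cauchy sequence has a cluster point, and hence converges.

Conversely, let $P$ be complete and totally bounded, and fix an open cover. Call a subset \emph{large} if no finite subfamily covers it. A large set is a finite union of sets of diameter at most $1/n$, one of which must be large. So, if $P$ were large, there would be large sets $A_1\supseteq A_2\supseteq\cdots$ with $\operatorname{diam}A_n\le 1/n$. Points $p_n\in A_n$ form a Cauchy sequence, whose limit $p$ is within $1/n$ of every point of $A_n$. A member of the cover containing $p$ then contains some $A_n$, a contradiction.
\end{proof}

\section{The space of P-GENEOs}

In this section we recall the definition of a P-GENEO and prove the results. Fix perception triples $(\Phi,\Phi',S)$ and $(\Psi,\Psi',Q)$ with domains $X$ and $Y$, and a map $T\colon S\to Q$. In \cite{FFQT}, $T$ is required to preserve those products and inverses that stay in $S$. Our arguments hold for any $T$.

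\begin{defn}
A \textbf{P-GENEO} associated with $T$ is a pair of maps $F\colon\Phi\to\Psi$, $F'\colon\Phi'\to\Psi'$ such that
\begin{align}
\|F(\p_1)-F(\p_2)\|_\infty&\le\|\p_1-\p_2\|_\infty &&\text{for all }\p_1,\p_2\in\Phi,\label{eq_ne}\\
\|F'(\p_1')-F'(\p_2')\|_\infty&\le\|\p_1'-\p_2'\|_\infty &&\text{for all }\p_1',\p_2'\in\Phi',\label{eq_ne2}\\
F'(\p s)&=F(\p)T(s) &&\text{for all }\p\in\Phi,\ s\in S.\label{eq_equiv}
\end{align}
The first two conditions say that $F$ and $F'$ are \textbf{non-expansive}, and the third that the pair is \textbf{equivariant}.
\end{defn}

Let $\Fall$ be the set of these pairs, and put
\[
D\bigl((F,F'),(G,G')\bigr):=\max\Bigl\{\sup_{\p\in\Phi}\|F(\p)-G(\p)\|_\infty,\ \sup_{\p'\in\Phi'}\|F'(\p')-G'(\p')\|_\infty\Bigr\}.
\]
This is the metric $D_{\text{P-GENEO}}$ of \cite{FFQT}. It is finite when $\Psi$ and $\Psi'$ are bounded.

\subsection{Compactness}

We give $\R_b^X\times\R_b^Y$ the norm $\|(\p,\psi)\|:=\|\p\|_\infty+\|\psi\|_\infty$. Let $\cells$ be a family of subsets of this space, which we call \emph{cells}. For a map $F$ from a subset of $\R_b^X$ to $\R_b^Y$, let $\cells(F)$ be the set of cells that meet the graph of $F$.

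\begin{lem}\label{lem_cells}
Let $\Omega\subseteq\R_b^X$ and $F,G\colon\Omega\to\R_b^Y$, with $G$ non-expansive. Suppose that the cells have diameter at most $\eps$ and cover the graph of $F$. If $\cells(F)=\cells(G)$, then $\|F(\p)-G(\p)\|_\infty\le\eps$ for every $\p\in\Omega$.
\end{lem}

\begin{proof}
A cell containing $(\p,F(\p))$ also contains some point $(\omega,G(\omega))$. Therefore
\begin{align*}
\|F(\p)-G(\p)\|_\infty&\le\|F(\p)-G(\omega)\|_\infty+\|G(\omega)-G(\p)\|_\infty\\
&\le\|F(\p)-G(\omega)\|_\infty+\|\omega-\p\|_\infty\le\eps.\qedhere
\end{align*}
\end{proof}

\begin{thm}\label{thm_main}
If $\Phi,\Phi'$ are totally bounded and $\Psi,\Psi'$ are compact, then $(\Fall,D)$ is compact. In particular, this holds when all four spaces are compact.
\end{thm}

\begin{proof}
We check the two conditions of Lemma \ref{lem_criterion}.

\emph{Total boundedness.} Given $\eps>0$, cover each of $\Phi\cup\Phi'$ and $\Psi\cup\Psi'$ by finitely many sets of diameter at most $\eps/2$. Their products form a finite family $\cells$ of cells of diameter at most $\eps$, covering both graphs of every P-GENEO. The pair $(\cells(F),\cells(F'))$ takes only finitely many values as $(F,F')$ ranges over $\Fall$, so it splits $\Fall$ into finitely many classes. By Lemma \ref{lem_cells}, applied on $\Phi$ and on $\Phi'$, each class has diameter at most $\eps$.

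\emph{Completeness.} Let $((F_n,F_n'))_{n}$ be a Cauchy sequence in $\Fall$. Since $\Psi$ and $\Psi'$ are complete, the limits $F(\p):=\lim_n F_n(\p)\in\Psi$ and $F'(\p'):=\lim_n F_n'(\p')\in\Psi'$ exist for all $\p\in\Phi$ and $\p'\in\Phi'$. The inequalities \eqref{eq_ne} and \eqref{eq_ne2} pass to the limit. So does \eqref{eq_equiv}, which at each $y\in Y$ is the equality of real numbers $F_n'(\p s)(y)=F_n(\p)(T(s)(y))$. Thus $(F,F')\in\Fall$. Finally, given $\eps>0$, choose $n_0$ with $D((F_n,F_n'),(F_m,F_m'))\le\eps$ for all $n,m\ge n_0$. Letting $m\to\infty$ at each input gives $D((F_n,F_n'),(F,F'))\le\eps$ for all $n\ge n_0$.
\end{proof}

\begin{rem}
The proof also produces a finite approximating family. If there are $N$ cells, there are at most $4^N$ non-empty classes. Choosing one member of each gives at most $4^N$ P-GENEOs such that every P-GENEO is within $\eps$ of one of them. We have not tried to optimise this bound.
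\end{rem}

\begin{rem}\label{rem_AA}
The theorem contains the case of the Arzel\`a--Ascoli theorem from which it is deduced in \cite{FFQT}. Indeed, let $(X,d_X)$ and $(Y,d_Y)$ be compact metric spaces. Let $\Phi=\Phi'$ and $\Psi=\Psi'$ be their images under the Fr\'echet--Kuratowski isometric embeddings $x\mapsto d_X(x,\cdot)$ and $y\mapsto d_Y(y,\cdot)$, and take $S=\{\mathrm{id}_X\}$, $Q=\{\mathrm{id}_Y\}$. Then \eqref{eq_equiv} says that $F=F'$, so $\Fall$ is isometric to the space of all non-expansive maps $X\to Y$. The compactness of that space is \cite[Lemma 4.10]{FFQT}.
\end{rem}

\subsection{Convexity}

The next statement is \cite[Corollary 4.13]{FFQT}. Its proof is the same direct verification as there.

\begin{prop}
Suppose that $\Psi$ and $\Psi'$ are convex. Then so is $\Fall$.
\end{prop}

\begin{proof}
Take $(F,F'),(G,G')\in\Fall$ and $t\in[0,1]$. The maps $tF+(1-t)G$ and $tF'+(1-t)G'$ take values in $\Psi$ and $\Psi'$ by convexity. They satisfy \eqref{eq_ne} and \eqref{eq_ne2} because the norm is convex, and \eqref{eq_equiv} because that equation is linear in the pair of operators.
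\end{proof}

\section{Conclusions}

We have derived the compactness theorem of \cite{FFQT} from two observations. The cells met by the graphs of a P-GENEO determine it up to the size of a cell, and the conditions defining a P-GENEO survive passage to the limit. The first observation does not involve the transformations at all, and the second treats them one at a time. This explains why no group structure is needed. Taking $\Phi=\Phi'$, $\Psi=\Psi'$, groups $S$ and $Q$, and a homomorphism $T$, the same proof gives the compactness theorem for GENEOs of \cite{BFGQ}.

\end{document}
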